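# Speedup Factors of Dynamic Memory Bandwidth Regulation in Multi-core Real-Time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory bandwidth regulator gives each core a budget of transactions once per regulation period. Response times can be bounded when the sequence of budgets is known. Much less is known about how well any rule for choosing the budgets can perform.

We determine, up to constant factors, the speedup that a regulator needs in order to match a clairvoyant scheduler with full control of cores and memory. The model has $m$ cores, non-overlapping unit-time transactions and a work-conserving arbiter. Budgets are set at period boundaries and sum to at most the capacity of a period, which is at least $m$ transactions. Tasks are partitioned and sporadic, with constrained deadlines. Static and time-triggered budgets need speedup exactly $m$, or $\Theta(\log m/\log\log m)$ if the designer also chooses the mapping. An online regulator that is told each job's worst-case demands needs at most 17. For deterministic regulators with no advance knowledge of demands, the optimal speedup is $\Theta(m^{1/\Delta})$, where $\Delta$ is the shortest relative deadline in regulation periods. Feedback alone therefore achieves constant speedup if and only if $\Delta=\Omega(\log m)$.

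## I. Introduction

Cores that share a main memory delay one another, and on commercial hardware the operating system has little say in the order in which their requests are served. Bandwidth regulation, as in MemGuard [2], works around this by halting a core once it has used its budget for the current period. The mechanism is coarse. Budgets are chosen before the cores reveal what they will do, and a budget given to a core that only computes is lost.

**Memory Scheduling:** Agrawal, Mancuso, Pellizzoni and Fohler [1] showed how to bound response times under a known, time-varying sequence of budgets. In their experiments, a dynamic heuristic outperformed static assignments. They left open the optimality of memory schedulers and the design of online strategies whose joint processor and memory decisions can be analyzed.

This paper asks how much is lost by scheduling memory through budgets, and what a regulator must know to keep the loss bounded. We measure the loss by the *speedup factor*: how much faster the regulated platform must be to schedule everything that an ideal platform can. All results are for the model of Section III.

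| Regulator | Optimal speedup factor | Theorem |
|---|---|---|
| Static or time-triggered, mapping given | $m$ | 1 |
| Static or time-triggered, mapping chosen freely | $\Theta(\log m/\log\log m)$ | 2 |
| Online, demands declared at release | between $4/3$ and $17$ | 4 |
| Online, demands unknown, deadlines $\ge\Delta$ | between $\lfloor m^{1/\Delta}\rfloor$ and $44\,m^{1/\Delta}$ | 6 |

Our contributions are the following:

1. We prove that the worst-case advantage of online budgets over budgets fixed in advance is unbounded, and we find its order of growth.
2. We give an online regulator with constant speedup. It works with ordinary earliest-deadline-first (EDF) scheduling on each core and with any work-conserving arbiter.
3. As our main result, we give a feedback regulator that reads only deadlines and transaction counters, and we prove that its speedup is optimal up to a constant factor for every $m$ and $\Delta$. Once $\Delta\ge\log_2 m$, this speedup is at most 88.

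Both online regulators come with sufficient schedulability tests that depend only on the demand of the synchronous release pattern.

## II. Background

Suppose that memory serves $Q$ transactions per period. Let core $i$ run a rarely released task that needs $2^{i-1}Q$ transactions within $2^i$ periods. Serving these tasks one at a time in deadline order meets every deadline. A fixed assignment, however, must give every core half of the bandwidth.

The obvious remedy is to give the whole budget to the most urgent job. This fails when jobs also compute. The urgent job may compute for a long time, while all other cores halt at their first transaction. Each core therefore needs a budget that matches what it will actually use.

If demands are unknown, the regulator has to discover this amount. A core that exhausts its budget reveals only that it could have used more. We will see that, at speedup $s$, budgets can grow by a factor of order $s$ per period. A budget may have to grow from a $1/m$ share to the whole bandwidth within $\Delta$ periods, which explains the factor $m^{1/\Delta}$. The difficulty is to achieve this rate when jobs with many different deadlines arrive at arbitrary times and compete for both cores and memory.

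## III. System Model and Assumptions

**Multi-core Model:** there are $m\ge2$ identical cores. Regulation period $t=0,1,\dots$ is the interval $[t,t+1)$ and consists of $Q$ slots. In one slot a core can perform one *step*, which is an execution step or a memory transaction. At most one core performs a transaction in any slot. A core whose next step is a transaction waits until it is served. The arbiter is *work-conserving*: it serves some waiting core whenever there is one. The round-robin arbiter of [1] is an example.

**Workload Model:** job $j$ has a core, an integer release time $r_j\ge0$ and an integer deadline $d_j>r_j$. Its *trace* is a nonempty sequence of at most $E_j\ge0$ execution steps and at most $\mu_j\ge0$ transactions, in any order. We write $c_j=E_j+\mu_j$.

A sporadic task $(E,\mu,D,T)$, with integers $D\le T$, releases such jobs at least $T$ periods apart, each with relative deadline $D$. All jobs of a task use the same core. Task sets are finite.

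Our algorithms use a fixed total order $\prec$ on jobs, by deadline with ties broken consistently. Each core runs its first released unfinished job and moves to the next as soon as that job finishes. Preemption between steps is free, also while a core waits for memory.

**Memory Bandwidth Regulation Model:** at the start of each period, a *regulator* chooses integer budgets $q_i\ge0$ with $\sum_iq_i\le Q$. Once core $i$ has performed $q_i$ transactions, it halts until the period ends. The analysis in [1] takes $\sum_iq_i=Q$. Our regulators leave part of $Q$ unassigned, which limits the delay at the arbiter. We consider three classes of deterministic regulators.

- A *time-triggered* regulator fixes all budgets in advance, knowing the task set but not the release times. It is *static* if the budgets never change.
- A *profiled* regulator works online. It learns $d_j$, $E_j$ and $\mu_j$ at time $r_j$ and may observe the execution, but it does not see traces in advance.
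- A *blind* regulator is like a profiled one, but is never told $E_j$ or $\mu_j$.

**Definition 1 (Load).** For job weights $w_j\ge0$, the *$w$-load* of a job set is the least $\Lambda$ such that, for all integers $u<d$, the jobs with $u\le r_j$ and $d_j\le d$ have total weight at most $\Lambda(d-u)$. The *core load* $\Lambda_C$ is the largest $c$-load of the jobs of a single core. The *memory load* $\Lambda_M$ is the $\mu$-load of all jobs together.

The load of a task set is the supremum over its job sets. It is determined by synchronous release and equals $\sup_{t>0}\sum_\tau \mathrm{dbf}_\tau(t)/t$, where
$$\mathrm{dbf}_\tau(t)=w_\tau\max\{0,\lfloor (t-D_\tau)/T_\tau\rfloor+1\}.$$
EDF meets all deadlines on a single processor of speed $Q$ if the load of the execution requirements is at most $Q$ [3].

**Ideal Platform:** the ideal platform has no budgets. Its scheduler knows all releases and traces, and decides in each slot what each core runs and which core uses memory. A task set is *$Q$-feasible* if each of its job sets, with any traces, has such a schedule that meets all deadlines. Clearly, $Q$-feasibility implies $\Lambda_C\le Q$ and $\Lambda_M\le Q$.

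**Definition 2 (Speedup factor).** A class of regulators *achieves speedup $s$* if, for every $Q\ge m$, there is $Q'\le sQ$ such that the class can schedule every $Q$-feasible task set with $Q'$ slots per period. The *optimal speedup* is the infimum of such $s$.

For blind regulators we consider task sets whose relative deadlines are all at least an integer $\Delta\ge1$. A single regulator, depending only on $m$, $\Delta$ and $Q$, must work for all of them.

Our upper bounds hold for every work-conserving arbiter. Our lower bounds hold for any deterministic arbiter and core schedulers that respect the mapping and do not see beyond the next step of a trace.

## IV. Memory Stall

Fix an integer $d$, and call a job a *$d$-job* if its deadline is at most $d$. A core is *$d$-busy* in period $t$ if one of its $d$-jobs released by time $t$ is unfinished at time $t+1$. A nonempty interval $[u,t)$ is a *$d$-run* of the core if the core is $d$-busy in periods $u,\dots,t-1$ but not in period $u-1$. No core is $d$-busy before time 0.

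**Lemma 1.** *In a $d$-busy period, core $i$ executes only $d$-jobs. It performs either $q_i$ transactions or at least $Q-\sum_{k\ne i}q_k$ steps.*

*Proof.* A $d$-job is pending throughout the period, which gives the first claim. If the core does not exhaust its budget, then in every slot it either performs a step or waits for another core's transaction. There are at most $\sum_{k\ne i}q_k$ such transactions. ∎

**Lemma 2.** *If a core is not $d$-busy in period $u-1$, every $d$-job that it executes from time $u$ on is released at or after $u$. In a $d$-run $[u,t)$ with $t\le d$, the core performs fewer than $\Lambda_C(d-u)$ steps. If job $j$ misses its deadline $d$, its core has a $d$-run $[u,d)$ with $u\le r_j$.*

*Proof.* The first and last claims follow from the definitions. The $d$-jobs of the core released at or after $u$ have at most $\Lambda_C(d-u)$ steps in total, and one of them is unfinished at time $t$. ∎

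## V. Speedup under Static Memory Budget

We first consider budgets fixed in advance.

**Theorem 1.** *For a given mapping of sporadic tasks to cores, the optimal speedup of both static and time-triggered regulators is $m$. This remains true under any lower bound $\Delta$ on the relative deadlines.*

*Proof.* With $Q'=mQ$, give every core the budget $Q$. By Lemma 1, a $d$-busy core performs at least $Q$ steps per period. Since $\Lambda_C\le Q$, Lemma 2 excludes a deadline miss.

For the lower bound, fix an integer $h\ge2$ and put $D_i=\Delta h^i$ for $0\le i\le m$. Core $i\ge1$ has one task, with $E=0$, $\mu=Q(D_i-D_{i-1})$, deadline $D_i$ and $T=D_m$. For $t=nT+r$ with $0\le r<T$, the demand bound functions sum to at most $nQT+Qr$. Running one job at a time by EDF therefore meets all deadlines, so the task set is $Q$-feasible.

Split $[0,T)$ into windows of length $D_i$. Task $i$ may be released at the start of any one of them, and the budgets do not depend on this choice. Hence the average budget of core $i$ over $[0,T)$ is at least $Q(1-1/h)$. It follows that $Q'\ge mQ(1-1/h)$, and $h$ is arbitrary. ∎

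A designer who controls the mapping can put memory-intensive tasks on the same core. This helps, but does not yield a constant.

**Theorem 2.** *If the designer may choose the mapping, the optimal speedup of both static and time-triggered regulators is $\Theta(\log m/\log\log m)$. This holds whether or not the ideal platform may migrate jobs, and under any lower bound $\Delta$ on the relative deadlines.*

The proof uses Theorem 3 and is given in the Appendix.

## VI. Speedup under Dynamic Memory Budget

Our profiled regulator issues processor time and transactions to each job in a fixed ratio, determined by the job's memory intensity. Assume $Q>m$, fix $\rho\in(0,1)$, and put
$$W=(1-\rho)(Q-m),\qquad G=\rho(Q-m).$$

Each job has a *reservation* of size 1. A *slice* of size $\varphi$ of this reservation consists of $\varphi c_j/(1-\rho)$ steps and $\varphi\mu_j/\rho$ transactions. Let $f_j$ be the size of the part not yet issued, initially 1. A released job is *open* while $f_j>0$.

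**Algorithm 1: Budgets from declared demands** (run at the start of each period)

```
pool ← G;  for every core i: room[i] ← W, b[i] ← 0
for each open job j, in the order ≺, while pool > 0:
    i ← core of j
    φ ← min( f[j], (1−ρ)·room[i]/c[j], ρ·pool/μ[j] )
                              /* omit the last term if μ[j] = 0 */
    f[j]    ← f[j] − φ
    room[i] ← room[i] − φ·c[j]/(1−ρ)
    pool    ← pool − φ·μ[j]/ρ
    b[i]    ← b[i] + φ·μ[j]/ρ
for every core i: q[i] ← floor(b[i]) + 1
```

The budgets sum to at most $G+m=Q-W$. Slices are used only to compute the budgets and are not enforced on individual jobs.

**Example:** let $m=2$, $Q=18$ and $\rho=1/2$, so that $W=G=8$. Core 1 has a job with $E=\mu=2$. Core 2 has a less urgent job with $E=0$ and $\mu=4$. In the first period the slices have sizes $1$ and $1/2$, and the budgets are $(5,5)$. The second period issues the remaining half, with budgets $(1,5)$.

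### A. Proof of Correctness

We first show that a reservation suffices for every trace. We then show that reservations are issued in time.

**Lemma 3.** *Under Algorithm 1, every job that is released and unfinished at a period boundary is open.*

*Proof.* If job $j$ has so far performed $s_j$ steps, of which $n_j$ are transactions, put
$$\psi_j=(1-\rho)\frac{s_j}{c_j}+\rho\frac{n_j}{\mu_j},$$
where the second term is 0 if $\mu_j=0$. An unfinished job has $\psi_j<1$. It therefore suffices to prove, by induction over period boundaries, that every released unfinished job satisfies $\psi_j\ge1-f_j$. This holds at release.

The invariant implies $(1-\rho)(1-s_j/c_j)\le f_j$ and, when $\mu_j>0$, $\rho(1-n_j/\mu_j)\le f_j$. Thus a slice of size $f_j$ covers all remaining steps and all remaining transactions of the job.

Consider one period and one core $i$. The invariant persists for jobs that receive no slice. The jobs that receive positive slices are the first few open jobs of the core, and all but the last of them receive their whole remainder. Let $j$ be the first of these jobs that is unfinished at the end of the period, and let $\varphi$ be its slice. If there is no such job, we are done.

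During the period the core runs only $j$ and jobs that precede it. The latter were open, so they use no more than their slices. By Lemma 1, the core performs at least $W$ steps or more than $b_i$ transactions. Subtracting the slices of the preceding jobs, we find that $j$ performs at least $\varphi c_j/(1-\rho)$ steps or more than $\varphi\mu_j/\rho$ transactions. The second case requires $\mu_j>0$.

In both cases $\psi_j$ grows by at least $\varphi$, so $j$ keeps the invariant. In particular $j$ is still open, and so no later job of the core received a slice. ∎

**Theorem 3.** *Algorithm 1 meets all deadlines of any job set with*
$$\Lambda_C\le(1-\rho)^4(Q-m)\qquad\text{and}\qquad\Lambda_M\le\rho^4(Q-m).$$
*For positive loads, a suitable $\rho$ exists whenever $\Lambda_C^{1/4}+\Lambda_M^{1/4}\le(Q-m)^{1/4}$.*

*Proof.* By Lemma 3, it suffices to show that no job is open at its deadline. Suppose that a job is open at its deadline $d$. Delete all jobs with later deadlines, which does not change the slices of the others.

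Call a period *full* if the pool is exhausted, and let $F(u,t)$ count the full periods in $[u,t)$. Call a core *backlogged* in a period if it has an open job after that period's scan. If a core is backlogged in a period that is not full, all $W$ steps of its room are issued.

Let $u<t\le d$, and suppose that a core is backlogged in periods $u,\dots,t-1$ but not in period $u-1$. From time $u$ on, its slices go to jobs released at or after $u$. Their reservations contain at most $\Lambda_C(d-u)/(1-\rho)\le(1-\rho)^2W(d-u)$ steps, and not all of these are issued by time $t$. Hence
$$t-u-F(u,t)<(1-\rho)^2(d-u).\tag{1}$$

Apply (1) with $t=d$ to the core of the late job. This gives some $u<d$ with $F(u,d)>\rho(d-u)$. Now let $t\ge0$ be the *smallest* integer with $F(t,d)>\rho(d-t)$. By subtraction, $F(u,t)<\rho(t-u)$ for all $0\le u<t$.

For a core that is backlogged in period $t-1$, let $u$ be the start of its backlog. Then (1) gives $t-u<(1-\rho)(d-u)$, that is, $d-u<(d-t)/\rho$. For any other core put $u=t$.

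Thus every slice issued in $[t,d)$ belongs to a job released at or after $d-(d-t)/\rho$. These reservations contain at most
$$\frac{\Lambda_M(d-t)}{\rho^2}\le\rho G(d-t)$$
transactions. But the full periods alone issue $G\,F(t,d)>\rho G(d-t)$ transactions, a contradiction. ∎

### B. Speedup Factor

**Theorem 4.** *The optimal speedup of profiled regulators is at least $4/3$ and at most $17$. If the designer may choose the mapping, speedup 30 suffices even against an ideal platform that migrates jobs.*

*Proof.* For the upper bound, apply Theorem 3 with $\rho=1/2$ and $Q'=16Q+m\le17Q$.

If migration is allowed, feasibility still implies $c_\tau\le QD_\tau$ for each task, a total $c$-load of at most $mQ$, and $\Lambda_M\le Q$. Lemma 6 in the Appendix then gives a mapping with $\Lambda_C\le3Q$. Since $(3^{1/4}+1)^4<29$, we may take $Q'=29Q+m$.

For the lower bound, let $Q'<2Q$ and $M=2Q-Q'$. Core 1 has the task $(E,\mu,D,T)=(Q',M,2,4)$, and core 2 has the task $(0,Q',2,4)$. The set is $Q$-feasible: if core 1 has priority at the memory, a job of core 2 waits for at most $M$ slots.

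Release both tasks at time 0. Core 1 needs a budget of at least $M$ in period 0. Otherwise, the trace that starts with all $M$ transactions would have more than $Q'$ steps left for period 1. Now give the job the trace that starts with all $Q'$ execution steps. It performs no transaction in period 0, so it needs a budget of at least $M$ again in period 1. Core 2 needs $Q'$ in total. Hence $2Q'\ge2M+Q'$, which is $Q'\ge4Q/3$. ∎

## VII. Speedup under Feedback

We now turn to blind regulators. Our regulator has a gain $\Gamma>1$, a decay factor $\lambda\in(0,1)$ and a scale $S>0$. These must satisfy
$$W:=Q-m-\tfrac32\Gamma S>0.$$
Let $a_j(t)$ be the number of transactions of job $j$ in period $t$. Each job has a *history*
$$x_j(r_j)=0,\qquad x_j(t+1)=\lambda x_j(t)+a_j(t)/S.$$
The history is kept, and keeps decaying, after the job has finished. The core's next jobs thus benefit from what has been learned.

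**Algorithm 2: Budgets from counters** (run at the start of each period)

```
X ← 0;  for every core i: g[i] ← 1/(2m)
for each released job j, finished or not, in the order ≺:
    i ← core of j
    g[i] ← g[i] + exp(−X) − exp(−X − x[j])
    X    ← X + x[j]
for every core i: q[i] ← ceil( Γ·S·g[i] )
```

The increments telescope to at most 1, so the budgets sum to at most $\frac32\Gamma S+m=Q-W$.

The exponentials implement a soft form of priority. A job's share is reduced by the histories of more urgent jobs and is unaffected by less urgent ones. The reduction is multiplicative, so its logarithm can be charged to the urgent traffic that caused it.

### A. Proof of Correctness

Fix a deadline $d$. Let $U(t)$ be the sum of the histories of all $d$-jobs released by time $t$. For the core $i$ under analysis, let
$$y(t)=\frac1{2m}+\sum_{\text{released $d$-jobs $j$ of core }i}x_j(t),$$
and let $w(t)$ be the number of steps that the core performs in period $t$. The first lemma says that a busy core's history grows geometrically, except for losses charged to urgent traffic and to the core's own progress.

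**Lemma 4.** *If the core is $d$-busy in period $t$, then*
$$\ln y(t+1)-\ln y(t)\ \ge\ \ln\Gamma-U(t)-\frac{w(t)}{W}\ln\frac{\Gamma}{\lambda}.$$

*Proof.* The $d$-jobs come first in the scan. For a $d$-job $j$ we therefore have $X+x_j\le U(t)$, and its increment is
$$e^{-X-x_j}(e^{x_j}-1)\ge e^{-U(t)}x_j.$$
Hence $q_i\ge\Gamma S e^{-U(t)}y(t)$.

Apply Lemma 1. If the core performs $q_i$ transactions, they all belong to $d$-jobs, so $y(t+1)\ge q_i/S\ge\Gamma e^{-U(t)}y(t)$. Otherwise $w(t)\ge W$, and the right-hand side of the claim is at most $\ln\lambda$. In this case it suffices that $y(t+1)\ge\lambda y(t)$, which always holds. ∎

For an analysis parameter $k>1$, define
$$b=\frac{k\Lambda_M}{(1-\lambda)S},\qquad \kappa=\frac{\Lambda_C}{W}\ln\frac\Gamma\lambda,\qquad \zeta=\frac1\Delta\Big(\ln m+\frac b{1-\lambda}\Big).\tag{2}$$
Let $V(v,t)$ be the number of transactions that $d$-jobs on all cores perform in $[v,t)$. We allow $v<0$, with no transactions before time 0.

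**Lemma 5.** *Let $[u,t)$ be a $d$-run of some core, with $t\le d$. If $V(v,t)\le k\Lambda_M(t-v)$ for all integers $v<u$, then*
$$(t-u)(\ln\Gamma-b)\le\zeta\Delta+\kappa(d-u).$$

*Proof.* Sum Lemma 4 over the run and bound the number of steps by Lemma 2:
$$(t-u)\ln\Gamma\le\ln\frac{y(t)}{y(u)}+\sum_{v=u}^{t-1}U(v)+\kappa(d-u).$$
We have $y(u)\ge1/(2m)$ and $y(t)\le1/(2m)+U(t)$. Also $\frac12+2z\le1+z+z^2/2\le e^z$ for $z\ge0$. Since $m\ge2$,
$$\frac{y(t)}{y(u)}\le1+2mU(t)\le m\,e^{U(t)}.$$

It remains to bound $\sum_{v=u}^tU(v)$. Unrolling the histories gives
$$\sum_{v=u}^{t}U(v)=\frac1S\sum_{\ell\ge0}\lambda^\ell\,V(u-1-\ell,\,t-\ell).$$
Extend each interval on the right to $t$ and use the hypothesis. The sum is then at most
$$\frac{k\Lambda_M}{S}\sum_{\ell\ge0}\lambda^\ell(t-u+1+\ell)=b(t-u)+\frac b{1-\lambda}.$$
Combining the three bounds proves the lemma. ∎

**Theorem 5.** *Consider any job set whose relative deadlines are at least $\Delta$. Algorithm 2 meets all deadlines if, for some $k>1$, the quantities in (2) satisfy*
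$$\ln\Gamma>b+\kappa+\max\Big\{\zeta,\ \frac{\zeta+\kappa}{k-1}\Big\}.\tag{3}$$

*Proof.* Fix $d$. The load $\Lambda_M$ does not directly bound the traffic in an interval, because jobs released earlier may carry work into it. We first show that this costs at most a factor $k$:
$$V(t,d)\le k\Lambda_M(d-t)\quad\text{for all integers }t\le d-\Delta.\tag{4}$$

For $t\le0$ this follows from Definition 1. Suppose that $t$ is the smallest integer violating (4), and put $L=d-t\ge\Delta$. For every $v<t$, subtraction gives $V(v,t)\le k\Lambda_M(t-v)$.

If a core is $d$-busy in period $t-1$, it has a $d$-run $[u,t)$, and Lemma 5 applies. Using $\Delta\le L$ and $d-u=L+(t-u)$, we obtain
$$(t-u)(\ln\Gamma-b-\kappa)\le(\zeta+\kappa)L.$$
By (3), $t-u\le(k-1)L$. For any other core put $u=t$. By Lemma 2, every $d$-job executed in $[t,d)$ is then released at or after $d-kL$. Hence $V(t,d)\le k\Lambda_ML$, contrary to the choice of $t$. This proves (4).

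Now suppose that a job misses its deadline $d$. By Lemma 2, its core has a $d$-run $[u,d)$ with $d-u\ge\Delta$. By (4), Lemma 5 applies with $t=d$ and gives
$$(d-u)(\ln\Gamma-b-\kappa)\le\zeta\Delta\le\zeta(d-u).$$
This contradicts (3). ∎

The proof uses only the loads of $d$-jobs. The guarantee therefore survives arbitrary background work, provided that this work is placed last in the order $\prec$.

### B. Speedup Factor

**Theorem 6.** *For all $m\ge2$ and $\Delta\ge1$, the optimal speedup $s^*$ of blind regulators, on task sets with relative deadlines at least $\Delta$, satisfies*
$$\lfloor m^{1/\Delta}\rfloor\le s^*\le44\,m^{1/\Delta}.$$

*Proof.* Put $\theta=m^{1/\Delta}$.

**Upper bound.** For $\Delta=1$, the even assignment in Theorem 1 is blind and has speedup $\theta$. For $\Delta\ge2$, run Algorithm 2 with $Q'=\lceil42\theta Q\rceil+m\le44\theta Q$ slots per period, and take
$$\Gamma=3\theta,\qquad\lambda=\tfrac14,\qquad S=6Q,\qquad k=2.$$
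Then $W\ge15\theta Q$. Since $\Lambda_C,\Lambda_M\le Q$,
$$b\le\frac49,\qquad\kappa\le\frac{\ln(12\theta)}{15\theta}\le\frac{\ln12}{15}<\frac16,\qquad\zeta\le\ln\theta+\frac8{27}.$$
The right-hand side of (3) is $b+2\kappa+\zeta\le\ln\theta+29/27$. This is less than $\ln\Gamma=\ln\theta+\ln3$.

**Lower bound.** Let $h=\lfloor\theta\rfloor$, and fix a blind regulator with $Q'$ slots per period. Let $Z_0$ be a set of $h^\Delta\le m$ cores. Each of them has one task with $E=0$ and $D=T=\Delta$, released at time 0. We simulate the system with endless traces and fix their lengths as we proceed.

In period $t=0,\dots,\Delta-1$, once the budgets are chosen, let $Z_{t+1}$ consist of the $|Z_t|/h$ cores of $Z_t$ with the smallest budgets. For each core in $Z_t\setminus Z_{t+1}$, set $\mu$ to one more than the number of transactions it performed before time $t$. Finally, for the single core of $Z_\Delta$, set $\mu$ to one more than the number it performed before time $\Delta$.

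Each length exceeds what had been executed when it was fixed. The regulator therefore behaves on the resulting task set exactly as in the simulation, and the job of the last core misses its deadline.

The cores of $Z_{t+1}$ perform at most $Q'/h$ transactions in period $t$. Hence the values $\mu$ sum to at most $m+\Delta Q'/h$. If this is at most $\Delta Q$, the task set is $Q$-feasible, by running one job at a time under EDF. A correct regulator thus needs $Q'>h(Q-m/\Delta)$. Letting $Q\to\infty$ gives $s^*\ge h$. ∎

Theorem 6 accelerates cores and memory alike. If the memory load is low enough, the cores can in fact be almost fully used.

**Corollary 1.** *Let $0<\varepsilon<1$ and $Q>m$. With suitable parameters, Algorithm 2 meets all deadlines whenever*
$$\Lambda_C\le(1-\varepsilon)(Q-m),\qquad\Lambda_M\le\frac{\varepsilon^4}{2100}(Q-m),\qquad\Delta\ge\frac{4(1+\ln m)}\varepsilon.$$

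*Proof.* Take $\Gamma=e$, $\lambda=1/(1+\varepsilon/4)$, $S=\varepsilon(Q-m)/(6e)$ and $k=5/\varepsilon$. Then $W=(1-\varepsilon/4)(Q-m)$, and
$$\kappa\le\frac{(1-\varepsilon)(1+\varepsilon/4)}{1-\varepsilon/4}\le1-\frac\varepsilon2.$$
Since $\varepsilon/5\le1-\lambda<\varepsilon/4$, we have $b/(1-\lambda)\le750e/2100<1$. Hence $b<\varepsilon/4$ and $\zeta\le\varepsilon/4$. Also $(\zeta+\kappa)/(k-1)\le\varepsilon/4$. The right-hand side of (3) is therefore less than $1=\ln\Gamma$. ∎

### C. Implementing the Regulators

Algorithm 2 need not store old jobs separately. At time $t$, the histories of all jobs of one core with deadline at most $t$ can be added together and scanned as one entry, before all jobs with later deadlines. For every $d>t$, the $d$-jobs still form a prefix of the scan, which is all that Lemma 4 requires.

**Computational Complexity:** let $n$ be the number of released jobs whose deadlines have not passed. If these are kept in deadline order, both regulators use $O(n+m)$ real-arithmetic operations per period, counting an exponential as one operation. Algorithm 2 also needs the transaction counter to be read at context switches.

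## VIII. Scenario: Budget Tables for IMA Partitions

In Integrated Modular Avionics (IMA), the execution windows of the partitions in a major cycle are known in advance. Treat each window and its workload as a job. Windows on one core are disjoint, so EDF agrees with the partition schedule. The lower bounds of Section V for time-triggered regulators no longer apply, because the release times are now known.

**Corollary 2.** *Let $Q\ge m$. Suppose that $n$ jobs with known windows and demands can be scheduled on the ideal platform for all traces. Then a memory schedule with at most $3n+1$ budget intervals meets all deadlines, for all traces, with $16Q+m$ slots per period. Static budgets can need speedup arbitrarily close to $m$, even with one job per core.*

*Proof.* The budgets of Algorithm 1 do not depend on the traces, so they can be computed offline. They are correct by Theorem 3.

Suppose that no job is released at time $t+1$ and no reservation is completed in period $t$ or $t+1$. Then $f_j$ never attains the minimum that defines a slice, so both scans produce the same slices. Each job thus accounts for at most three budget changes.

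For static budgets, release each task in the proof of Theorem 1 once, at time 0. Every core then needs a budget of at least $Q(1-1/h)$. ∎

## IX. Related Work

Schedulability under static budgets is analyzed in [4], [5], and static budgets are optimized together with cache partitions in [6]. The analysis in [1] extends to arbitrary known budget sequences. Its experiments assign budgets according to memory intensity, an idea that Algorithm 1 also uses. Bondar et al. [7] compute dynamic allocations by optimal control, for one task per core with known release times and profiled execution dynamics. To our knowledge, no earlier work gives a speedup bound independent of $m$ for budget regulation.

The closest speedup result is MIRROR, by Huang, Chen and Reineke [8], which obtains a factor of 7 together with task allocation. Its constant is smaller than ours. However, it relies on priority arbitration at the shared resource and on tasks that suspend during accesses. Our regulators have no control over the arbiter, and a waiting job occupies its core.

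Predicting demand from past usage is an established practice. MemGuard [2] uses a moving average, and LMS-AR [9] uses an adaptive filter. These predictors come without hard deadline guarantees for the redistributed bandwidth. Dynamic budgeting in [10] protects hard tasks using knowledge of their workload.

Multiplicative feedback has been analyzed in other settings. A-Greedy [11] adjusts the processor requests of a parallel job, with a logarithmic start-up term. Perez-Salazar et al. [12] share one resource using limited feedback, with guarantees on throughput and service levels. Theorems 5 and 6 concern hard deadlines on cores and memory jointly, and give a matching lower bound.

Several proof ideas are borrowed. Extending an overloaded interval to the left to control carry-in work is standard for global EDF [13], [14]. The telescoping exponential weights in Algorithm 2 are modeled on Jones's construction for Carleson measures [15]. Lemma 6 is a variant of the partitioning results in [16], [17].

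## X. Conclusion

We determined the optimal speedup of budget regulation, up to constant factors, for time-triggered, profiled and blind regulators. For sporadic tasks, budgets fixed in advance lose a factor that grows with the number of cores, even under the best mapping. Online budgets lose only a constant. Execution profiles are unnecessary for this precisely when the shortest deadline spans $\Omega(\log m)$ regulation periods.

The constants are not optimized, and we have not evaluated the regulators on hardware. Our tests are sufficient conditions based on synchronous demand. We do not claim that synchronous release is an exact critical instant. The lower bounds rely on budgets that are fixed for a whole period and sum to at most its capacity. It remains open what reclaiming within a period or oversubscription can gain, and where between $4/3$ and $17$ the optimal profiled speedup lies.

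## Appendix

**Lemma 6.** *Suppose that a task set has $w$-load at most $\Lambda$, and $w_\tau\le\delta D_\tau$ for every task. Then it can be split into $n$ groups, each of $w$-load at most $\delta+2\Lambda/n$.*

*Proof.* Let $\ell_\tau(t)=w_\tau(1+(t-D_\tau)/T_\tau)$ for $t\ge D_\tau$, and $\ell_\tau(t)=0$ otherwise. Then $\mathrm{dbf}_\tau\le\ell_\tau\le2\,\mathrm{dbf}_\tau$. Since $D_\tau\le T_\tau$, the ratio $\ell_\tau(t)/t$ is nonincreasing for $t\ge D_\tau$.

Process the tasks by nondecreasing deadline. Put $\tau$ in the group whose current sum of functions $\ell$, evaluated at $D_\tau$, is smallest. That sum is at most $2\Lambda D_\tau/n$ before the assignment, and at most $(\delta+2\Lambda/n)D_\tau$ afterwards. For any group and any $t$, apply this bound to the last task of the group with $D_\tau\le t$, if there is one, and use the monotonicity. ∎

*Proof of Theorem 2.*

**Upper bound.** We first note a condition for static budgets. Suppose that a core has budget $q\ge1$, and that all budgets sum to at most $Q'-W$. Let the core's own tasks have $c$-load at most $W/2$ and $\mu$-load at most $q/2$. In a $d$-run $[u,d)$, at most $(d-u)/2$ periods contain $q$ transactions, and fewer than $(d-u)/2$ contain at least $W$ steps. By Lemma 1 there is no such run, so the core misses no deadline.

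Now take a task set that is $Q$-feasible, possibly with migration. It has $c_\tau\le QD_\tau$, total $c$-load at most $mQ$, and $\Lambda_M\le Q$. Fix an integer $h\ge2$. Let $K$ be the largest integer with $\sum_{k<K}h^k\le m/2$, where $k$ starts at 0. Then $h^K>m/4$ and $K\le1+\log_hm$.

For $0\le k<K$, class $k$ consists of the tasks with $h^{-k-1}<\mu/c\le h^{-k}$. Give them the weight $w=h^k\mu$, so that $w\le c<hw$. The class has $w$-load at most $h^kQ$. Lemma 6 places it on $h^k$ cores, each with $w$-load at most $3Q$. Each such core has $c$-load at most $3hQ$ and $\mu$-load at most $3Q/h^k$. Give it the budget $\lceil6Q/h^k\rceil$.

The remaining tasks have $\mu/c<4/m$, and at least $\lceil m/2\rceil$ cores are unused. With $w=c$, Lemma 6 places these tasks on $\lceil m/2\rceil$ cores. Each has $c$-load at most $5Q\le3hQ$, and hence $\mu$-load at most $20Q/m$. Give each the budget $\lceil40Q/m\rceil$.

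The budgets sum to at most $(6K+40)Q+m$. With $Q'=(6h+6K+41)Q$, the condition above holds on every used core for $W=6hQ$. Taking $h=\lceil\sqrt{\ln m}\rceil+1$ gives speedup $O(\log m/\log\log m)$.

**Lower bound.** Let $h=\lceil\ln m\rceil+1$, $K=1+\lfloor\log_hm\rfloor$ and $A=mh^{K-1}$. For $0\le k<K$, class $k$ has $h^k\le m$ tasks with
$$D_k=\Delta2^k,\qquad c=AD_k,\qquad\mu=AD_k/h^k,\qquad T=\Delta2^K.$$
Map the tasks of each class to distinct cores. Both loads are then at most
$$\sup_{t>0}\frac At\sum_{k:\,D_k\le t}D_k\Big(1+\frac tT\Big)\le3A.$$
By Theorem 3 with $\rho=1/2$, the set can be scheduled with $Q=49A\ge48A+m$ slots per period. That schedule is also valid on the ideal platform, so the set is $Q$-feasible without migration.

Suppose that a time-triggered regulator succeeds with $Q'=\sigma A$ slots, under a mapping that puts $n_{ik}$ tasks of class $k$ on core $i$. Releasing these tasks together shows that $n_{ik}\le\sigma$. They may be released together at the start of any of the $T/D_k$ consecutive windows of length $D_k$ in $[0,T)$. The average budget $\bar q_i$ of the core over $[0,T)$ therefore satisfies $\bar q_i\ge An_{ik}h^{-k}$ for every $k$.

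Assume $\sigma\le h-1$. For a nonempty core $i$, let $k_0$ be its smallest class. Then
$$\sum_kn_{ik}h^{-k}\le n_{ik_0}h^{-k_0}+\frac{\sigma h^{-k_0}}{h-1}\le2n_{ik_0}h^{-k_0}\le\frac{2\bar q_i}A.$$
Summing over the cores gives $K\le2\sigma$. In all cases, then, $\sigma\ge\min\{h-1,K/2\}$, and the speedup $\sigma/49$ is $\Omega(\log m/\log\log m)$. ∎
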